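# The handicap of fully copositive $Q_0$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murthy and Parthasarathy proved that fully copositive $Q_0$-matrices are $P_0$-matrices. These matrices were later found to be sufficient, though not always positive semidefinite. We prove that they are $P_*(1/4)$-matrices, and that $1/4$ is best possible in every order $n\ge 3$. This is one case of a sharp theorem with a weaker hypothesis. Let $2\le k\le n$, and let $A$ be a $Q_0$-matrix of order $n$ whose principal pivotal transforms satisfy the $P_*(\kappa)$ inequality at all nonnegative vectors with at most $k$ positive coordinates. We determine the largest possible handicap of $A$ exactly, for all $n$, $k$ and $\kappa\ge0$. As consequences, the class of fully copositive $Q_0$-matrices is characterized by a single inequality, and its linear complementarity problems with rational data can be solved in polynomial time. Without the $Q_0$ assumption, deciding solvability is NP-complete.

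*Keywords:* Linear complementarity problem; Fully copositive matrices; Handicap; Principal pivoting

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,A)$ asks for a vector $z$ with

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^t(Az+q)=0. \tag{1}$$

The problem is feasible if the two inequalities can be satisfied. The matrix $A$ belongs to $Q_0$ if every feasible problem $(q,A)$ has a solution, and it is completely $Q_0$ if all its principal submatrices belong to $Q_0$. Our general reference is [1]. The other matrix classes used here are defined in Section 2.

The main theorem of Murthy and Parthasarathy [2] is the inclusion $C_0^f\cap Q_0\subseteq P_0$, where $C_0^f$ is the class of fully copositive matrices. It has been improved in two directions. Miri and Effati [3] recently proved Stone's conjecture [4] that $C_0^f$ may be replaced by the larger class $E_0^f$ of fully semimonotone matrices. Murthy, Parthasarathy and Sriparna [5] strengthened the conclusion by showing that the matrices in $C_0^f\cap Q_0$ are sufficient. It was conjectured in [2] that they are even positive semidefinite (PSD). Mohan, Neogy and Das [6] refuted this; see also [7].

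How far a matrix is from being PSD is measured by its handicap $\hat\kappa(A)$, which governs the running time of interior point methods [8]. The handicap is zero exactly for PSD matrices and finite exactly for sufficient matrices [9]. For a rational sufficient matrix it can be exponential in the encoding length [10], and it is at most exponential [11]. As far as we know, neither a bound on the handicap in terms of $n$ alone nor a polynomial algorithm has been available for $C_0^f\cap Q_0$.

In Section 4 we prove that

$$C_0^f\cap Q_0\subseteq P_*(1/4),$$

that is, $\hat\kappa(A)\le 1/4$ throughout this class. The bound is attained in every order $n\ge3$. More generally, we introduce classes $C^f(k,\kappa)\supseteq C_0^f$, in which a relaxed copositivity inequality is required only of vectors with at most $k$ positive coordinates. For $2\le k\le n$ and $\kappa\ge0$, Theorem 4.5 states that

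$$\max\{1+4\hat\kappa(A):\ A\in\mathbb R^{n\times n}\cap C^f(k,\kappa)\cap Q_0\}=(1+4\kappa)\,\Lambda(n,k).$$

Here $\Lambda(n,k)$ is an explicit number of order $(n/k)^2$, with $\Lambda(n,2)=\lfloor n^2/4\rfloor$ and, for $n\ge3$, $\Lambda(n,n)=2$. No such bound exists under the hypothesis of Stone's conjecture, because the handicap is already unbounded on the $P$-matrices of order two.

Section 3 contains the algorithmic consequences, including polynomial solvability for $C^f(2,0)\cap Q_0$.

Apart from the papers above, three earlier results are close to ours. Cottle and Guu [12] showed that sufficiency is decided by the $2\times2$ principal submatrices of the principal pivotal transforms. Our case $k=2$ gives a quantitative form of their theorem. Väliaho [13] gave a recursive method for computing the handicap from principal submatrices of these transforms. Ma, Végh and Vladu [14] expressed the handicap through the norms of $(I+DAD)^{-1}$, with $D$ positive diagonal. We work with the same matrices, but estimate the associated Cayley transforms on nonnegative vectors of small support. Our proofs use neither the main theorem of [2] nor that of [3].

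## 2. Notation and background

We write $\bar n=\{1,\dots,n\}$ and $\bar\alpha=\bar n\setminus\alpha$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$, and $A_{\cdot i}$ is the $i$th column. The unit vectors are $e_i$, the vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm.

A matrix $A$ is in $P$ (in $P_0$) if its principal minors are positive (nonnegative). Equivalently, $A\in P$ if every $x\ne0$ has $x_i(Ax)_i>0$ for some $i$. If $A\in P_0$ and $E$ is a nonnegative diagonal matrix, expansion of the determinant shows that $A+E\in P_0$ and $\det(A+E)\ge\det E$.

The matrix $A$ is copositive if $x^tAx\ge0$ for all $x\ge0$, and PSD if this holds for all $x$. Symmetry is not assumed. It is semimonotone ($A\in E_0$) if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$. It is column sufficient if $x_i(Ax)_i\le0$ for all $i$ forces all these products to vanish, and sufficient if both $A$ and $A^t$ are column sufficient. Every $P$-matrix is sufficient, and every sufficient matrix is in $P_0$ and is completely $Q_0$ [1].

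To a pair $x,y\in\mathbb R^n$ we attach the index sets

$$J_+=\{i: x_i>0,\ y_i>0\},\quad J_-=\{i:x_i<0,\ y_i<0\},\quad J_\times=\{i:x_iy_i<0\}.$$

Let $\sigma_+$, $\sigma_-$ and $\nu$ be the sums of $|x_iy_i|$ over $J_+$, $J_-$ and $J_\times$, respectively. Given $\kappa\ge0$, we always put $\lambda=1+4\kappa$, $\phi(t)=\max(t,\lambda t)$ and

$$\Phi(x,y)=\sum_i\phi(x_iy_i)=\lambda(\sigma_++\sigma_-)-\nu .$$

The class $P_*(\kappa)$ of [8] consists of the matrices with $\Phi(x,Ax)\ge0$ for all $x$. The handicap $\hat\kappa(A)$ is the least $\kappa\ge0$ with $A\in P_*(\kappa)$, or $\infty$ if there is none. Matrices of finite handicap are sufficient [8,15].

Suppose $A_{\alpha\alpha}$ is nonsingular, where $\alpha=\emptyset$ is allowed. Let $(z,w)$ be obtained from $(x,y)$ by exchanging $x_i$ and $y_i$ for all $i\in\alpha$. The principal pivotal transform (PPT) $M=\wp_\alpha(A)$ is the matrix for which $y=Ax$ is equivalent to $w=Mz$. We call $z$ the input vector of $M$, and speak of a single or double pivot when $|\alpha|$ is $1$ or $2$. The exchange leaves $J_+$, $J_-$, $J_\times$, the three sums and $\Phi$ unchanged.

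We use the following standard facts [1]. A PPT of a PPT of $A$ is a PPT of $A$. A PPT of a principal submatrix of $A$ is a principal submatrix of a PPT of $A$. The class $Q_0$ is invariant under PPTs. Finally,

$$\det A_{\alpha\cup\beta,\alpha\cup\beta}=\det A_{\alpha\alpha}\,\det M_{\beta\beta}\qquad(\beta\subseteq\bar\alpha). \tag{2}$$

The classes $E_0^f$ and $C_0^f$ consist of the matrices all of whose PPTs are semimonotone and copositive, respectively. We also need Theorem 2.9 of [16]:

$$M\in E_0\cap Q_0,\quad m_{ii}=0,\quad m_{ij}>0\text{ for some }j\quad\Longrightarrow\quad m_{li}<0\text{ for some }l. \tag{3}$$

**Definition 2.1.** Let $k\ge1$ be an integer and let $\kappa\ge0$. A square matrix $A$ belongs to $C^f(k,\kappa)$ if $\Phi(z,Mz)\ge0$ for every PPT $M$ of $A$ and every $z\ge0$ with at most $k$ positive coordinates.

Membership passes to PPTs and to principal submatrices. The class grows as $k$ decreases or $\kappa$ increases. In order $n$ we have $C^f(n,0)=C_0^f$. The class $C^f(2,0)$ asks only that every PPT satisfy $m_{ii}\ge0$ and $m_{ij}+m_{ji}\ge-2\sqrt{m_{ii}m_{jj}}$ for all $i,j$.

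**Example 2.2.** Consider the $P$-matrices

$$A=\begin{bmatrix}1&0&0\\0&1&0\\-2&2&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0\\0&1&0\\-2&-2&1\end{bmatrix}.$$

Each has just one other PPT, obtained by negating its off-diagonal entries. We have $z^tAz=(z_1-z_3)^2+z_2^2+2z_2z_3$, and the other PPT interchanges the roles of $z_1$ and $z_2$. Hence $A\in C_0^f$. At $x=(1,-1,2)^t$, $y=Ax$, we find $\sigma_+=\sigma_-=1$ and $\nu=4$, so $\hat\kappa(A)\ge1/4$. The matrix $B$ is in $C^f(2,0)$, but the vector $(1,1,2)^t$ shows that it is not copositive.

## 3. Algorithmic aspects

Principal pivoting methods rely on a double pivot being available when a diagonal entry vanishes. We say that $A$ has *property* (S) if every PPT $M$ of $A$ has a nonnegative diagonal and satisfies, for all $i,j$,

$$m_{ii}=0\quad\Longrightarrow\quad m_{ij}=m_{ji}=0\ \text{ or }\ m_{ij}m_{ji}<0 .$$

This is the familiar sign pattern of sufficient matrices (cf. [12]). It passes to PPTs and to principal submatrices. Under (S), if $m_{ii}=0$ and one of $m_{ij},m_{ji}$ is nonzero, the principal minor on $\{i,j\}$ is positive and we may pivot on it.

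The next two lemmas establish (S) for $C^f(2,\kappa)\cap Q_0$. They do not depend on Section 4. Theorems 3.3 and 3.4 do use the main result proved there.

**Lemma 3.1.** *Let $A\in C^f(2,\kappa)$ and let $M$ be a PPT of $A$. Then:*

(a) *the diagonal of $M$ is nonnegative, and if $m_{ii}=0$ and one of $m_{ij},m_{ji}$ is negative, the other is positive;*

(b) *$M\in E_0$.*

**Proof.** Taking $z=e_i$ gives $m_{ii}\ge0$. If $m_{ii}=0$ and $j\ne i$, take $z=e_i+\varepsilon e_j$, divide $\Phi(z,Mz)\ge0$ by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\phi(m_{ij})+\phi(m_{ji})\ge0$, and (a) follows.

For (b) we use the known fact that a minimal non-semimonotone matrix has a nonpositive inverse (see [17, Theorem 2.1]), and include the argument. Suppose $M\notin E_0$. Choose a minimal nonempty $\alpha$ such that $B=M_{\alpha\alpha}$ admits $z>0$ with $Bz<0$. If $Bu\le0$ and $u$ has a negative coordinate, then for a suitable $t>0$ the vector $z+tu$ is nonnegative, has a zero coordinate, and satisfies $B(z+tu)<0$. Its support contradicts the minimality of $\alpha$.

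Thus $Bu\le0$ implies $u\ge0$. It follows that $B$ is nonsingular and $B^{-1}\le0$. But $B^{-1}$ is a principal submatrix of $\wp_\alpha(M)$, so (a) forces $B^{-1}=0$, which is impossible. □

The following lemma extends Lemmas 3.1 and 3.2 of [2], and follows their use of (3).

**Lemma 3.2.** *Every $A\in C^f(2,\kappa)\cap Q_0$ has property* (S).

**Proof.** Let $M$ be a PPT of $A$. By Lemma 3.1, $M\in E_0\cap Q_0$ and its diagonal is nonnegative. Let $m_{ii}=0$ and $j\ne i$.

*Case* (i): $m_{ij}>0$. Suppose $m_{ji}\ge0$. By (3) there is an $l$ with $m_{li}<0$. Then $l\ne i,j$, and $m_{il}>0$ by Lemma 3.1(a). Put

$$z=-Te_i+m_{il}e_j-m_{ij}e_l,\qquad w=Mz .$$

Then $w_i=0$. As $T\to+\infty$, we have $w_l\to+\infty$ and $z_lw_l\to-\infty$, while $z_jw_j$ stays bounded above. Hence $w_l>0$ and $\Phi(z,w)<0$ for large $T$. After the pivot on $\{i,l\}$, the only nonzero coordinates of the input vector are $z_j>0$ and $w_l>0$. This contradicts $A\in C^f(2,\kappa)$. So $m_{ji}<0$.

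*Case* (ii): $m_{ij}<0$. Then $m_{ji}>0$ by Lemma 3.1(a).

*Case* (iii): $m_{ij}=0$. Lemma 3.1(a) gives $m_{ji}\ge0$. Suppose $m_{ji}>0$. Case (i), with $i$ and $j$ interchanged, rules out $m_{jj}=0$. So $M'=\wp_{\{j\}}(M)$ exists, and it has $m'_{ii}=m'_{ij}=0$ and $m'_{ji}=-m_{ji}/m_{jj}<0$. This contradicts Lemma 3.1(a). So $m_{ji}=0$. □

We can now extend the characterization of $Q_0$ in [2, Theorem 3.3] to the larger classes.

**Theorem 3.3.** *Let $n\ge2$ and $A\in\mathbb R^{n\times n}\cap C^f(2,\kappa)$. The following are equivalent:* (a) *$A\in Q_0$;* (b) *$A$ has property* (S); (c) *$A$ is sufficient;* (d) *$A$ is completely $Q_0$.*

**Proof.** Lemma 3.2 shows that (a) implies (b). The proof of the upper bound in Theorem 4.5 uses $Q_0$ only through (S). Hence (b) makes the handicap finite, which gives (c). That (c) implies (d) was recalled in Section 2, and (d) contains (a). □

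Let $L$ be the encoding length of a rational problem $(q,A)$. Given $\kappa$ with $A\in P_*(\kappa)$, the interior point method of Kojima, Megiddo, Noma and Yoshise [8] finds a solution, or establishes that none exists, in $O((1+\kappa)\sqrt n\,L)$ iterations. Its running time is polynomial in $\kappa$ and $L$.

**Theorem 3.4.** *Let $2\le k\le n$. A rational LCP with $A\in\mathbb R^{n\times n}\cap C^f(k,0)\cap Q_0$ can be solved, or shown to be infeasible, in polynomial time, using $O((n/k)^2\sqrt n\,L)$ interior point iterations. For $A\in C_0^f\cap Q_0$ the bound is $O(\sqrt n\,L)$, as for PSD matrices.*

**Proof.** By Theorem 4.5 and (7) below, $1+4\hat\kappa(A)\le\Lambda(n,k)=O((n/k)^2)$. Apply the result just quoted. Since $A\in Q_0$, a problem without a solution is infeasible. □

The $Q_0$ assumption cannot be replaced by $P_0$ here unless P $=$ NP. NP-completeness for $P_0$-matrices is known [8, Section 3.4], and the following reduction stays inside $C_0^f$.

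**Theorem 3.5.** *Deciding whether a rational LCP has a solution is NP-complete for strictly triangular $0$–$1$ matrices. These matrices belong to $C_0^f\cap P_0$.*

**Proof.** Such a matrix is nonnegative and all its nonempty principal minors vanish. It is therefore its own only PPT, and lies in $C_0^f\cap P_0$. The problem is in NP, since fixing the support of a solution leaves a system of linear constraints.

Take a Boolean formula in conjunctive normal form, with variables $\xi_i$, literals $\ell$ and clauses $K$. Form the LCP with the following variables and complementary expressions.

| Variable | Complementary expression |
|---|---|
| $u_\ell$ | $0$ |
| $a_\ell$ | $u_\ell-1$ |
| $b_i$ | $u_{\xi_i}+u_{\neg\xi_i}-3$ |
| $c_i$ | $b_i-1$ |
| $d_K$ | $\sum_{\ell\in K}a_\ell-1$ |

In this order the matrix is strictly lower triangular with entries $0$ and $1$. In a solution, $b_i\ge1$, so $u_{\xi_i}+u_{\neg\xi_i}=3$. Also $a_\ell>0$ forces $u_\ell=1$. Hence the literals with $a_\ell>0$ contain no opposite pair, and they meet every clause. The formula is thus satisfiable.

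Conversely, take a satisfying assignment. Set $(u_\ell,a_\ell)=(1,1)$ for true literals and $(2,0)$ for false ones, and set $b_i=1$, $c_i=d_K=0$. This solves the LCP. □

## 4. Main result

The proof rests on the Cayley transform, which sends $x+Ax$ to $x-Ax$. We bound it on nonnegative vectors of small support, and then split an arbitrary vector into its positive and negative parts. The first three lemmas deal with vanishing principal minors, which make some pivots unavailable.

**Lemma 4.1.** *Suppose $A$ has property* (S). *Let $y=Ax$ and $\tau=\{i:x_iy_i\ne0\}$. There is a PPT $M$ of $A$ for which the corresponding pair $(z,w)$ satisfies $w_\tau=M_{\tau\tau}z_\tau$.*

**Proof.** Choose $M$ so that $\gamma=\{i\notin\tau:z_i\ne0\}$ is as small as possible. Let $i\in\gamma$, so that $w_i=0$. If $m_{ii}\ne0$, the pivot on $\{i\}$ removes $i$ from $\gamma$. Hence $m_{ii}=0$. If $m_{ji}\ne0$ for some $j\in\tau$, then (S) allows the pivot on $\{i,j\}$, which again removes $i$ from $\gamma$. Therefore $M_{\tau\gamma}=0$. Since $z$ vanishes outside $\tau\cup\gamma$, the claim follows. □

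The next lemma is essentially contained in [12]. We give a short proof.

**Lemma 4.2.** *A matrix with property* (S) *is in $P_0$ and is column sufficient.*

**Proof.** We prove $\det A_{\gamma\gamma}\ge0$ by induction on $|\gamma|$, for all matrices with (S) at once. The empty minor equals $1$. Let $\gamma\ne\emptyset$; we may assume $A_{\gamma\gamma}\ne0$. By (S), some $\alpha\subseteq\gamma$ with one or two elements has $\det A_{\alpha\alpha}>0$. Apply (2) with $\beta=\gamma\setminus\alpha$, and the induction hypothesis to $\wp_\alpha(A)$.

Now let $y=Ax$ with $x_iy_i\le0$ for all $i$, and take $\tau,M,z,w$ from Lemma 4.1. If $\tau\ne\emptyset$, then $z_\tau\ne0$ and $w_\tau=-Ez_\tau$ for a positive diagonal matrix $E$. So $M_{\tau\tau}+E$ is singular. This is impossible because $M\in P_0$. □

**Lemma 4.3.** *Suppose $A\in C^f(k,\kappa)$ has property* (S). *Let $y=Ax$. If $J_-=\emptyset$ and at most $k$ of the products $x_iy_i$ are nonzero, then $\Phi(x,y)\ge0$.*

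**Proof.** We may assume that some product is nonzero. By Lemma 4.1 we may replace $A$ by $M_{\tau\tau}$, and so assume that $A$ has order at most $k$.

Suppose the assertion fails. Consider all PPTs $M$ of $A$ and all pairs $(z,w)$ with $w=Mz$, $J_-=\emptyset$ and $\Phi(z,w)<0$. Choose one for which $\beta=\{i:z_i<0\}$ has the fewest elements. By Definition 2.1, $\beta\ne\emptyset$. Since $w_\beta\ge0$, a single or double pivot inside $\beta$ would make $\beta$ smaller. Hence $M_{\beta\beta}=0$ by (S).

Fix $i\in\beta$ and put $\delta=\{j:m_{ji}\ne0\}$. By (S) we also have $\delta=\{j:m_{ij}\ne0\}$. This set is disjoint from $\beta$, so $z_\delta\ge0$. For real $t$ define

$$z(t)=z+te_i,\qquad w(t)=w+tM_{\cdot i},\qquad f(t)=\Phi(z(t),w(t)).$$

We have $w(t)_\beta=w_\beta\ge0$ and $z(t)_{\bar\beta}=z_{\bar\beta}\ge0$, so each of these pairs has $J_-=\emptyset$. Let

$$T=\{t:\ z_i(t)<0,\ \text{ and } w_j(t)<0\text{ for all }j\in\delta\}.$$

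If $t\notin T$, then $z_i(t)\ge0$, or $w_j(t)\ge0$ for some $j\in\delta$. In the second case pivot on $\{i,j\}$. In either case we obtain an input vector that is negative only on $\beta\setminus\{i\}$. By minimality,

$$f(t)\ge0\qquad(t\notin T). \tag{4}$$

Thus $T$ is an open interval containing $0$ and bounded above. On $T$, the products with indices in $\{i\}\cup\delta$ are nonpositive affine functions of $t$. All other products are constant. So the continuous function $f$ is affine on $T$. If $T$ were bounded, (4) at its endpoints would give $f(0)\ge0$.

Hence $T$ is unbounded below. This forces $m_{ji}>0$, and so $m_{ij}<0$, for every $j\in\delta$. Then

$$0\le w_i=\sum_{j\in\delta}m_{ij}z_j\le0,$$

which gives $w_i=0$ and $z_\delta=0$. Now $f$ is constant on $\mathbb R$, and $f(0)<0$ contradicts (4). □

In the next lemma an inverse is written as a convex combination with determinantal weights. This device is familiar from weighted least squares [18].

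**Lemma 4.4.** *Suppose $A\in C^f(k,\kappa)$ has property* (S), *and let $D$ be a positive diagonal matrix. Then $C=2(I+DAD)^{-1}-I$ exists, and*

$$\|C_{\tau\tau}u\|^2\le\lambda\|u\|^2\qquad\text{whenever }1\le|\tau|\le k\text{ and }u\ge0 .$$

**Proof.** Put $B=DAD$. If $y=Bx$, then $D^{-1}y=A(Dx)$, and the pairs $(x,y)$ and $(Dx,D^{-1}y)$ have the same signs and products. Principal minors also keep their signs. So the conclusions of Lemmas 4.2 and 4.3 hold for $B$. In particular $\det(I+B)>0$.

Let $E$ be the diagonal matrix with ones on $\tau$ and zeros elsewhere. For $\alpha\subseteq\bar\tau$, let $H^\alpha$ be the principal submatrix of $B+E$ on $\tau\cup\alpha$. Then $\det H^\alpha\ge0$, and

$$\det(I+B)=\sum_{\alpha\subseteq\bar\tau}\det H^\alpha,\qquad [\operatorname{adj}(I+B)]_{\tau\tau}=\sum_{\alpha\subseteq\bar\tau}[\operatorname{adj}H^\alpha]_{\tau\tau}. \tag{5}$$

The first identity is the expansion of the determinant with respect to the diagonal matrix $I-E$, and is valid for every $B$. The second follows by differentiating it with respect to the entries of $B_{\tau\tau}$.

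Suppose $\det H^\alpha=0$. Each column of $\operatorname{adj}H^\alpha$ lies in the kernel of $H^\alpha$. Extend such a column by zeros to a vector $x$, and put $y=Bx$. Then $y_\tau=-x_\tau$, and $x_iy_i=0$ outside $\tau$. Column sufficiency gives $x_\tau=0$. Hence this $\alpha$ contributes to neither sum in (5). It follows that $C_{\tau\tau}$ is a convex combination of the matrices

$$C^\alpha=2[(H^\alpha)^{-1}]_{\tau\tau}-I\qquad(\det H^\alpha>0),$$

with weights $\det H^\alpha/\det(I+B)$. It suffices to prove the inequality for each $C^\alpha$.

Let $x$ vanish outside $\tau\cup\alpha$ and satisfy $H^\alpha x_{\tau\cup\alpha}=(u,0)$, where $u$ occupies the positions in $\tau$. Put $y=Bx$ and $v=C^\alpha u$. Then

$$x_\tau+y_\tau=u,\qquad x_\tau-y_\tau=v,\qquad x_iy_i=0\quad(i\notin\tau).$$

Since $u\ge0$, we have $J_-=\emptyset$, and Lemma 4.3 applies. As $\phi(a-b)\le\lambda a-b$ for $a,b\ge0$, we obtain

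$$0\le4\Phi(x,y)=\sum_{i\in\tau}\phi(u_i^2-v_i^2)\le\lambda\|u\|^2-\|v\|^2. \qquad □$$

We now define the constant in the main theorem. Let $2\le k\le n$. For positive integers $p,r$ put

$$g_k(p,r)=\min\Big\{\frac{pr}{ab}:\ a,b\in\mathbb Z,\ 1\le a\le p,\ 1\le b\le r,\ a+b\le k\Big\},$$

and put $g_k(p,r)=0$ if $pr=0$. Define

$$\Lambda(n,k)=\max\{g_k(p,r)+g_k(m,r):\ p,m,r\in\mathbb Z_{\ge0},\ p+m+r\le n\}.$$

We have $g_2(p,r)=pr$. Also $g_k(p,r)=1$ when $p,r\ge1$ and $p+r\le k$. Therefore

$$\Lambda(n,2)=\lfloor n^2/4\rfloor,\qquad \Lambda(n,n)=2\quad(n\ge3). \tag{6}$$

In general,

$$\frac{\lfloor n^2/4\rfloor}{\lfloor k^2/4\rfloor}\le\Lambda(n,k)\le\frac14\Big(3+\frac{n}{\lfloor k/2\rfloor}\Big)^2. \tag{7}$$

For the lower bound take $p=\lceil n/2\rceil$, $r=\lfloor n/2\rfloor$ and $m=0$. For the upper bound put $l=\lfloor k/2\rfloor$. The choice $a=\min(p,l)$, $b=\min(r,l)$ gives $g_k(p,r)\le(1+p/l)(1+r/l)$. The sum defining $\Lambda$ is thus at most $(2+(p+m)/l)(1+r/l)$, and the arithmetic–geometric mean inequality gives (7).

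**Theorem 4.5.** *Let $2\le k\le n$ and $\kappa\ge0$. If $A\in\mathbb R^{n\times n}\cap C^f(k,\kappa)\cap Q_0$, then*

$$1+4\hat\kappa(A)\le(1+4\kappa)\,\Lambda(n,k). \tag{8}$$

*For all such $n$, $k$ and $\kappa$, equality holds for some $P$-matrix of order $n$ in $C^f(k,\kappa)$.*

**Proof.** By Lemma 3.2, $A$ has property (S). Let $D$ be any positive diagonal matrix, and let $C$ be as in Lemma 4.4. Since $k\ge2$, that lemma bounds every entry of $C$ by $\sqrt\lambda$ in absolute value.

*Step 1: off-diagonal blocks.* We claim that if $\alpha,\beta$ are disjoint, $|\alpha|=p$ and $|\beta|=r$, then

$$\|C_{\beta\alpha}u\|^2\le\lambda\,g_k(p,r)\,\|u\|^2\qquad(u\ge0). \tag{9}$$

We may assume $pr>0$. Let $a,b$ attain the minimum in $g_k(p,r)$, and take subsets $\alpha'\subseteq\alpha$ and $\beta'\subseteq\beta$ of sizes $a$ and $b$. Lemma 4.4, applied to $\tau=\alpha'\cup\beta'$ and the vector $(u_{\alpha'},0)$, gives $\|C_{\beta'\alpha'}u_{\alpha'}\|^2\le\lambda\|u_{\alpha'}\|^2$. Averaging over all $\beta'$ yields

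$$\|C_{\beta\alpha'}u_{\alpha'}\|^2\le\lambda\,\frac rb\,\|u_{\alpha'}\|^2 .$$

Now average over all $\alpha'$. The mean of $C_{\beta\alpha'}u_{\alpha'}$ is $(a/p)C_{\beta\alpha}u$, and the mean of $\|u_{\alpha'}\|^2$ is $(a/p)\|u\|^2$. Convexity of the squared norm gives (9).

*Step 2: the upper bound.* Fix $x$ and $y=Ax$. Let $p,m,r$ be the sizes of $J_+,J_-,J_\times$. For $\varepsilon>0$ choose the diagonal entries of $D$ as

$$d_i=\begin{cases}|x_i/y_i|^{1/2}&\text{if }x_iy_i\ne0,\\ \varepsilon&\text{if }x_i=0,\\ 1/\varepsilon&\text{if }x_i\ne0,\ y_i=0.\end{cases}$$

Put $s=D^{-1}x+Dy$ and $v=D^{-1}x-Dy$. Since $s=(I+DAD)D^{-1}x$, we have $v=Cs$. On $J_\pm$ we have $s_i=\pm2\sqrt{x_iy_i}$. On $J_\times$ we have $s_i=0$ and $|v_i|=2\sqrt{|x_iy_i|}$. The remaining coordinates of $s$ are $O(\varepsilon)$. The entries of $C$ are bounded independently of $\varepsilon$, so

$$2\sqrt\nu=\|v_{J_\times}\|\le\|C_{J_\times J_+}s_{J_+}\|+\|C_{J_\times J_-}(-s_{J_-})\|+O(\varepsilon).$$

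The vectors $s_{J_+}$ and $-s_{J_-}$ are nonnegative, with norms $2\sqrt{\sigma_+}$ and $2\sqrt{\sigma_-}$. Apply (9) to each and let $\varepsilon\downarrow0$. This gives

$$\sqrt\nu\le\sqrt{\lambda\,g_k(p,r)\,\sigma_+}+\sqrt{\lambda\,g_k(m,r)\,\sigma_-}. \tag{10}$$

By the Cauchy–Schwarz inequality, $\nu\le\lambda\Lambda(n,k)(\sigma_++\sigma_-)$. Since $\Lambda(n,k)\ge1$, this proves (8).

*Step 3: equality.* Let $p,m,r$ attain the maximum in $\Lambda(n,k)$. Then $r\ge1$ and $p+m\ge1$. Let $h\in\mathbb R^{n-r}$ have $p$ coordinates equal to $c_+$, $m$ coordinates equal to $-c_-$, and all others zero, where

$$c_+=\sqrt{\frac{\lambda\,g_k(p,r)}{pr}},\qquad c_-=\sqrt{\frac{\lambda\,g_k(m,r)}{mr}} .$$

If $p$ or $m$ is zero, the corresponding constant is not needed. With $e\in\mathbb R^r$, put

$$A=\begin{bmatrix}I&0\\-2eh^t&I\end{bmatrix}.$$

This is a $P$-matrix, and hence is in $Q_0$. A single pivot in the first block leaves it unchanged, and a single pivot in the second block negates one row of $eh^t$. So every PPT $M$ has the same form, with $e$ replaced by a vector of signs.

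Let $z=(u,v)\ge0$ have at most $k$ positive coordinates, $b$ of them in $v$. Put $\xi=h^tu$. The products in the second block are $v_j(v_j\pm2\xi)$. They are at least $-\xi^2$, and they vanish when $v_j=0$. Hence

$$\Phi(z,Mz)\ge\lambda\|u\|^2-b\xi^2 .$$

This is nonnegative if $b=0$ or $\xi=0$. Suppose $b\ge1$ and $\xi>0$. Let $a$ be the number of indices with $u_i>0$ and $h_i>0$. Then $1\le a\le p$, $a+b\le k$ and $\xi\le c_+\sqrt a\,\|u\|$. Therefore

$$b\xi^2\le\lambda\,\frac{ab}{pr}\,g_k(p,r)\,\|u\|^2\le\lambda\|u\|^2 .$$

The case $\xi<0$ is the same, with $m$ and $c_-$ in place of $p$ and $c_+$. Thus $A\in C^f(k,\kappa)$.

Finally take $x=(h,\|h\|^2e)$, so that $Ax=(h,-\|h\|^2e)$. For this pair,

$$\frac{\nu}{\sigma_++\sigma_-}=r\|h\|^2=\lambda\big(g_k(p,r)+g_k(m,r)\big)=\lambda\Lambda(n,k).$$

So equality holds in (8). □

The case $k=n$, $\kappa=0$ sharpens the theorems of [2] and [5]. It also gives a correct replacement for the conjecture of [2].

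**Theorem 4.6.** *A real square matrix $A$ belongs to $C_0^f\cap Q_0$ if and only if*

$$x^tAx\ge-2\sqrt{\sigma_+\sigma_-}\qquad\text{for all }x, \tag{11}$$

*where $\sigma_\pm$ are formed from the pair $(x,Ax)$. Consequently $C_0^f\cap Q_0\subseteq P_*(1/4)$. The constant $1/4$ cannot be lowered in any order $n\ge3$.*

**Proof.** For $n=1$ both conditions say that $a_{11}\ge0$. Let $n\ge2$. Since $x^tAx=\sigma_++\sigma_--\nu$, inequality (11) says that $\sqrt\nu\le\sqrt{\sigma_+}+\sqrt{\sigma_-}$. For $A\in C_0^f\cap Q_0$ this follows from (10) with $k=n$ and $\lambda=1$.

Conversely, (11) gives $\nu\le2(\sigma_++\sigma_-)$, so $A\in P_*(1/4)\subseteq Q_0$. If $M$ is a PPT of $A$ and $z\ge0$, the pair $(z,Mz)$ has $\sigma_-=0$. Applying (11) to the corresponding pair for $A$ gives $z^tMz\ge0$. So $A\in C_0^f$.

The last assertion follows from (6) and the equality statement of Theorem 4.5. □

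Since $\Lambda(2,2)=1$, Theorem 4.5 also recovers the result of [2] that $C_0^f\cap Q_0$-matrices of order two are PSD.

Suppose next that $n\ge2$ and that all $2\times2$ principal submatrices of all PPTs of $A$ lie in $P_*(\kappa)$. By the theorem of Cottle and Guu [12], $A$ is sufficient, and so it lies in $C^f(2,\kappa)\cap Q_0$. Theorem 4.5 adds the estimate $1+4\hat\kappa(A)\le(1+4\kappa)\lfloor n^2/4\rfloor$.

The following example shows that neither $k\ge2$ nor $Q_0$ can be omitted from Theorem 4.5.

**Example 4.7.** Let

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Each of $A$ and $-A$ equals all its PPTs. Thus $A\in C_0^f$ and $-A\in C^f(1,0)$. Moreover $-A\in Q_0$, because feasibility of $(q,-A)$ forces $q\ge0$. Both matrices have determinant $-1$, so neither has finite handicap.

The extremal matrices in Theorem 4.5 are triangular, and such $P$-matrices become PSD after a positive row scaling (see [11]). Our last example shows that this fails for general members of $C_0^f\cap Q_0$. Hence Theorem 3.4 cannot be obtained by scaling to the PSD case.

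**Example 4.8.** Let $\theta_j=2\pi j/5$ for $j=1,\dots,5$, and let $c=(\cos\theta_j)$ and $s=(\sin\theta_j)$. Put

$$\Pi=\tfrac25(cc^t+ss^t),\qquad R=\tfrac25(sc^t-cs^t),\qquad A_\varepsilon=I-(1+\varepsilon)\Pi+R .$$

Here $\Pi$ is the orthogonal projection onto the span of $c$ and $s$, and $R$ is skew-symmetric with $Rc=s$ and $Rs=-c$.

We claim that for all small $\varepsilon>0$, we have $x^tA_\varepsilon x>0$ whenever $x\ne0$ and the pair $(x,A_\varepsilon x)$ has $J_-=\emptyset$. Otherwise compactness gives a unit vector $x$ with $\max(x_j,(A_0x)_j)\ge0$ for all $j$ and

$$\|x-\Pi x\|^2=x^tA_0x\le0 .$$

Then $x_j=\rho\cos(\theta_j+\omega)$ and $(A_0x)_j=\rho\sin(\theta_j+\omega)$ for some $\rho>0$ and some $\omega$. Since $2\pi/5<\pi/2$, one of these five angles lies in $(\pi,3\pi/2)$ modulo $2\pi$. Both coordinates are negative at that index, a contradiction.

Fix such an $\varepsilon$. By the claim, $A_\varepsilon$ is fully copositive, and no nonzero $x$ has $x_j(A_\varepsilon x)_j\le0$ for all $j$. So $A_\varepsilon\in C_0^f\cap P$. However, for every positive diagonal matrix $D$,

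$$c^tDA_\varepsilon c+s^tDA_\varepsilon s=-\varepsilon\,(c^tDc+s^tDs)<0,$$

so $DA_\varepsilon$ is not PSD. For positive diagonal $D_1,D_2$, the matrix $D_1A_\varepsilon D_2$ is congruent to $D_2^{-1}D_1A_\varepsilon$, so it is not PSD either.

## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, New York, 1992.

[2] G.S.R. Murthy, T. Parthasarathy, Fully copositive matrices, Mathematical Programming 82 (1998) 401–411.

[3] S.M. Miri, S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, preprint, arXiv:2612.48030.

[4] R.E. Stone, Geometric aspects of the linear complementarity problem, Ph.D. Thesis, Stanford University, 1981.

[5] G.S.R. Murthy, T. Parthasarathy, B. Sriparna, On the solution sets of linear complementarity problems, SIAM Journal on Matrix Analysis and Applications 21 (2000) 1229–1235.

[6] S.R. Mohan, S.K. Neogy, A.K. Das, On the classes of fully copositive and fully semimonotone matrices, Linear Algebra and its Applications 323 (2001) 87–97.

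[7] J. Li, A note on Murthy's conjecture, Demonstratio Mathematica 40 (4) (2007).

[8] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[9] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra and its Applications 239 (1996) 103–108.

[10] E. de Klerk, M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, Mathematical Programming 129 (2011) 383–402.

[11] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, preprint, arXiv:2605.10701.

[12] R.W. Cottle, S.-M. Guu, Two characterizations of sufficient matrices, Linear Algebra and its Applications 170 (1992) 65–74.

[13] H. Väliaho, Determining the handicap of a sufficient matrix, Linear Algebra and its Applications 253 (1997) 279–298.

[14] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, preprint, arXiv:2611.07815.

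[15] S.-M. Guu, R.W. Cottle, On a subclass of $P_0$, Linear Algebra and its Applications 223/224 (1995) 325–335.

[16] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, SIAM Journal on Matrix Analysis and Applications 16 (1995) 1268–1286.

[17] B.P. Chauhan, D. Dubey, On semimonotone matrices of exact order two, preprint, arXiv:2603.00639.

[18] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra and its Applications 139 (1990) 165–170.
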